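# The limiting risk of order-invariant estimators of large correlation matrices, without sparsity or normality

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper determines how accurately the correlation matrix of $N$ unordered units can be estimated from $T$ independent and identically distributed observations, under scaled squared Frobenius loss. The observations may be any Lipschitz function of normal shocks plus idiosyncratic normal noise. Neither sparsity nor joint normality is assumed. For every such distribution we find the limiting risk of the best estimator that is invariant to the ordering of the units, up to an arbitrarily small proportional change in $T$. It is the risk of keeping exactly those correlations whose two units lie in a group with multivariate mutual information above $\ln(N)/T$. When $T$ is of order $\ln N$ and the panel is close to one with independent blocks of bounded size, a multiple testing procedure applied to groups attains this risk without knowledge of the distribution. For cross sections that are stationary in an unknown order we obtain the sharp sample size for consistent estimation. Thresholding of individual correlations can remain inconsistent at every fixed multiple of that sample size.

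**JEL Classifications:** C13, C14, C58

**Keywords:** Correlation matrices, Short panels, Multiple testing, Thresholding, Permutation invariance, Mutual information

## 1 Introduction

Portfolio selection, tests of asset pricing models and the study of gene networks all require a correlation matrix whose dimension, $N$, far exceeds the number of observations, $T$. The units usually have no natural order, so banding and tapering are unavailable. This leaves shrinkage and thresholding as the main tools.

For shrinkage there is a precise benchmark. Ledoit and Péché (2011) describe the best rotation-invariant estimator for a general population spectrum, and Ledoit and Wolf (2012) make it feasible when $N$ and $T$ are comparable. The theory of thresholding instead assumes sparsity and gives worst-case rates. See Bickel and Levina (2008), El Karoui (2008), Cai and Liu (2011) and Cai and Zhou (2012).

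Bailey, Pesaran and Smith (2014, BPS) treat thresholding as a multiple testing problem, and retain a sample correlation if it is significant after a Bonferroni or Holm correction. They stress that the estimator should not depend on the ordering of the units, and that structural instability forces $T$ to be small. Their theory requires sparsity and $\ln(N)/T\to0$, and their simulations deteriorate under non-normal errors. This raises a basic question. Given a particular panel, which correlations can an order-invariant method estimate at all, and is pairwise significance the right way to find them?

In this paper we answer the question for weakly dependent panels of the form $\mathbf x_t=\Psi(\boldsymbol\xi_t)+\sigma\boldsymbol\varepsilon_t$, where the shocks are normal and $\Psi$ is an arbitrary Lipschitz map. We attach to each pair of units a *link strength*, $\gamma_{ij}$, which is the largest multivariate mutual information of a group containing both. Our main result is that the risk of the best order-invariant estimator is asymptotically

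$$N^{-1}\sum_{i\ne j}\rho_{ij}^2\,\mathbb 1\{T\gamma_{ij}\le\ln N\},$$

up to an arbitrarily small proportional change in $T$. The formula holds for each distribution separately. It covers dense correlation matrices and non-linear dependence of any order, and as a lower bound it applies even to estimators that know the distribution up to the labelling of the units.

The formula suggests testing groups rather than pairs. We show that such a procedure attains the bound adaptively when $T$ is of order $\ln N$ and the panel is approximately block independent. For the normal AR(1) design of BPS, with coefficient $0.7$, no order-invariant estimator improves on the identity matrix below $T\approx2.97\ln N$, and group testing is consistent above this point. Pairwise thresholding is inconsistent whenever $T$ is of order $\ln N$.

The paper proceeds as follows. Section 2 sets out the model. Section 3 gives the risk formula. Section 4 introduces the group testing estimator and Section 5 deals with positive definiteness. Section 6 reviews related results, Section 7 gives examples and Section 8 concludes. Proofs are in Appendix A.

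We write $[N]=\{1,\dots,N\}$, $\|\cdot\|$ for the Euclidean or spectral norm, and $\|\cdot\|_F$ for the Frobenius norm. Differential entropy, discrete entropy, mutual information, Kullback–Leibler divergence and quadratic Wasserstein distance are denoted by $h$, $\mathrm H$, $I$, $\mathrm{KL}$ and $W_2$. For a partition $\mathcal P$, $|\mathcal P|$ is the number of blocks, and $i\not\sim j$ means that $i$ and $j$ lie in different blocks. Limits are taken as $N\to\infty$, and $\lambda=\ln(N)/T$.

## 2 Unordered panels: Some preliminaries

**Assumption 1** *The $N\times1$ vectors $\mathbf x_t$ have mean zero and satisfy*

$$\mathbf x_t=\Psi(\boldsymbol\xi_t)+\sigma\boldsymbol\varepsilon_t,\qquad t=1,\dots,T,\tag{1}$$

*where all $\boldsymbol\xi_t$ and $\boldsymbol\varepsilon_t$ are independent standard normal vectors and $\Psi$ is $\kappa$-Lipschitz. The constants $\kappa$ and $\sigma>0$ are fixed. The map $\Psi$ and the finite dimension of $\boldsymbol\xi_t$ may vary arbitrarily with $N$.*

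Let $\mu$ be the law of $\mathbf x_t$ and $\mathbf R=(\rho_{ij})$ its correlation matrix. By the Gaussian Poincaré inequality, the eigenvalues of $\mathrm{Var}(\mathbf x_t)$ lie in $[\sigma^2,\sigma^2+\kappa^2]$. Conversely, every centred normal law with eigenvalues in this interval satisfies Assumption 1. Thus (1) is a non-linear form of weak cross-sectional dependence. It excludes strong factors and heavy tails. El Karoui (2009) uses a related concentration assumption to study sample spectra.

We call the panel *short* if $c_0\le T/\ln N\le1/c_0$ for a fixed $c_0>0$.

**Definition 1** *Let $\mathbf X=(\mathbf x_1,\dots,\mathbf x_T)$. An estimator is order-invariant if $\tilde{\mathbf R}(\mathbf P\mathbf X)=\mathbf P\tilde{\mathbf R}(\mathbf X)\mathbf P'$ for all permutation matrices $\mathbf P$. Its risk is $r(\tilde{\mathbf R})=N^{-1}E\|\tilde{\mathbf R}-\mathbf R\|_F^2$. The infimum of this risk over order-invariant estimators is denoted by $r_T^*$.*

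The infimum is taken for the given $\mu$, so the estimator may be tailored to $\mu$.

For $S\subseteq[N]$ let $h(S)$ be the entropy of $(x_{it},i\in S)$. For a partition $\mathcal P$ of $S$ put

$$D_S(\mathcal P)=\sum_{B\in\mathcal P}h(B)-h(S),$$

which is the divergence of the joint law from the product of its block marginals. We write $D=D_{[N]}$.

**Definition 2** *The multivariate mutual information of a group $S$ with $|S|\ge2$, and the link strength of units $i\ne j$, are*

$$\mathcal I(S)=\min_{|\mathcal P|\ge2}\frac{D_S(\mathcal P)}{|\mathcal P|-1},\qquad\gamma_{ij}=\max_{S\ni i,j}\mathcal I(S).\tag{2}$$

*When the maximum is restricted to $|S|\le K$ we write $\gamma_{ij}^K$.*

The measure $\mathcal I$ originates in Csiszár and Narayan (2004), and Chan et al. (2016) use it for clustering. For a normal pair, $\mathcal I(\{i,j\})=-\frac12\ln(1-\rho_{ij}^2)$. Finally, let

$$V(u)=N^{-1}\sum_{i\ne j}\rho_{ij}^2\,\mathbb 1\{\gamma_{ij}\le u\},$$

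and define $V_K(u)$ in the same way from $\gamma^K_{ij}$.

## 3 The risk of the best order-invariant estimator

**Theorem 1 (Limiting risk)** *Suppose that Assumption 1 holds and fix $\eta\in(0,1)$. Then, uniformly in $\mu$ and $T\ge1$,*

$$V\big((1-\eta)\lambda\big)-o(1)\ \le\ r_T^*\ \le\ V\big((1+\eta)\lambda\big)+o(1).\tag{3}$$

**Proof.** See Appendix A. ∎

In particular, if $\lambda\to\lambda_0\in(0,\infty)$ and $V$ converges pointwise to a function that is continuous at $\lambda_0$, then $r_T^*$ converges to the value of that function at $\lambda_0$. The lower bound also holds for any estimator, invariant or not, once its risk is averaged over the orderings of the units.

The pairs with $\gamma_{ij}>\lambda$ are the pairs within blocks of a single partition, which minimises

$$T\,D(\mathcal P)+(N-|\mathcal P|)\ln N.\tag{4}$$

The first term is the log-likelihood lost by treating the blocks as independent. The second is, to first order, the cost of specifying which units belong together. So the best attainable risk is that of keeping $\mathbf R$ within these blocks and setting it to zero elsewhere, although no sparsity has been assumed. No other treatment of the discarded entries, shrinkage included, reduces the limiting risk.

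## 4 Attaining the bound: Multiple testing over groups

Fix integers $K\ge2$ and $q\ge1$, and a number $\delta>1$. Classify each $x_{it}$ into one of the intervals defined by the cut points $l/q$, for integers $|l|\le q^2$. For $|S|\le K$, compute $\hat D_S(\mathcal P)$ from the empirical entropies of the resulting contingency table. Then $2T\hat D_S(\mathcal P)$ is the usual likelihood ratio statistic for independence of the blocks of $\mathcal P$.

Call $S$ *significant* if

$$T\hat D_S(\mathcal P)>\delta\,(|\mathcal P|-1)\ln N\quad\text{for every partition $\mathcal P$ of $S$ with }|\mathcal P|\ge2.\tag{5}$$

The group testing estimator, $\tilde{\mathbf R}_{GT}$, has unit diagonal. Its $(i,j)$ element is the sample correlation $\hat\rho_{ij}$ if some significant group contains $i$ and $j$, and zero otherwise.

Rule (5) is a Bonferroni correction. A unit belongs to about $N^{c-1}$ groups made up of $c$ unrelated parts, and the null probability of (5) for such a group is at most about $N^{-\delta(c-1)}$. With $K=2$ and $\delta$ near one, it is a non-parametric counterpart of the row-wise rule of BPS. For fixed $K$ and $q$ the computation is polynomial in $N$.

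### 4.1 Theoretical properties of the group testing estimator

**Theorem 2 (Risk of group testing)** *Suppose that Assumption 1 holds and the panel is short. Fix $K\ge2$, $\delta>1$ and $\eta>0$. There is $q_0=q_0(K,\eta,\kappa,\sigma,c_0)$ such that, for each fixed $q\ge q_0$ and uniformly in $\mu$ and $T$,*

$$r(\tilde{\mathbf R}_{GT})\le V_K\big((\delta+\eta)\lambda\big)+o(1).$$

**Proof.** See Appendix A. ∎

Groups of bounded size are sufficient under the following condition.

**Assumption 2** *For every $\epsilon>0$ there is $K$ such that, for all large $N$, some partition $\mathcal Q$ of $[N]$ into blocks of size at most $K$ has $D(\mathcal Q)\le\epsilon N$.*

The partition need not be known. The assumption holds for independent clusters of bounded size and for segments of a stationary sequence. For normal panels satisfying Assumption 1, $D(\mathcal Q)$ is at most a constant times $\sum_{i\not\sim j}\rho_{ij}^2$, so it also holds whenever $\mathbf R$ has bounded bandwidth in some ordering.

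**Theorem 3 (Adaptation)** *There are sequences $K_N$, $q_N$ and $\delta_N$, depending only on $N$, such that for every sequence of short panels satisfying Assumptions 1 and 2, and every $\eta\in(0,1)$,*

$$r(\tilde{\mathbf R}_{GT})\le V\big((1+\eta)\lambda\big)+o(1).$$

*Consequently $r(\tilde{\mathbf R}_{GT})\le r^*_{\lfloor(1-\eta)T\rfloor}+o(1)$.*

**Proof.** See Appendix A. ∎

Ignorance of the distribution therefore costs a vanishing fraction of the sample. Some condition like Assumption 2 is needed for this. Consider normal panels with $\mathbf R=\mathbf I_N+\mathbf W/(6\sqrt N)$, where $\mathbf W$ is a symmetric sign matrix with zero diagonal and norm at most $3\sqrt N$. Each has $r_T^*\le C\lambda+o(1)$, by Theorem 1 and Lemma 3 below. But the family contains $e^{cN^2}$ members at mutual Frobenius distance of order $\sqrt N$. By Fano's inequality, the worst-case risk of any single estimator exceeds an absolute positive constant while $T=o(N)$.

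**Theorem 4 (Pairwise thresholding)** *Suppose that the panel is short, normal and satisfies Assumption 1. For every $\eta\in(0,1)$ and every non-random threshold $b=b_N$, the estimator with off-diagonal elements $\hat\rho_{ij}\mathbb 1\{|\hat\rho_{ij}|>b\}$ has risk at least $V_2((1-\eta)\lambda)-o(1)$.*

**Proof.** See Appendix A. ∎

## 5 Positive definiteness

The pattern selected by (4) is a union of complete blocks. Guillot and Rajaratnam (2012) show that these are the patterns for which setting entries to zero always preserves positive definiteness. Theorem 1 thus shows that there is no asymptotic conflict between invertibility and optimal risk.

The matrix $\tilde{\mathbf R}_{GT}$ itself need not be positive definite. It can be projected, in Frobenius norm, onto the convex set of correlation matrices whose smallest eigenvalue is at least $a$, where $0<a\le\sigma^2/(\sigma^2+\kappa^2)$. The projection preserves order invariance, and it cannot increase the loss because the set contains $\mathbf R$. The projected estimator satisfies $\|\tilde{\mathbf R}^{-1}-\mathbf R^{-1}\|_F\le a^{-2}\|\tilde{\mathbf R}-\mathbf R\|_F$, so consistency carries over to the inverse.

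## 6 An overview of related results

The benchmark $r_T^*$ is a matrix analogue of the permutation-invariant oracle of compound decision theory (Greenshtein and Ritov (2009)). Han, Rigollet and Stepaniants (2023) obtain minimax rates for aligning two normal covariance matrices that differ by a permutation. For a panel of independent pairs, the condition $T\gamma_{ij}>\ln N$ is the known threshold for database alignment. See Dai, Cullina and Kiyavash (2019) and Shirani, Garg and Erkip (2019).

The closest general results concern hidden graphs with conditionally independent observations on the edges. Ding, Wu, Xu and Yang (2019) and Hou and Liu (2026) give sharp recovery thresholds for classes of sparse graphs. Lee, Pernice, Rajaraman and Zadik (2025) find the limiting error curve for a planted subgraph of an Erdős–Rényi graph, provided that a subgraph on $v$ vertices has many more than $v\ln v$ edges. In our problem the observations belong to the units, and the likelihood need not factor over pairs or over groups of any bounded size.

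The partition structure in Lemma 3(i) is due to Narayanan (1991) and Chan et al. (2016). The use of contingency tables to attain an optimal error exponent goes back to Hoeffding (1965). Lemma 5, the main step of our proof, borrows a maximality argument from regularity lemmas (Frieze and Kannan (1999)) and the device of guessing a small random sample from Arora, Karger and Karpinski (1999).

## 7 Three examples

Let $\mathrm{TC}(S)=\sum_{i\in S}h(\{i\})-h(S)$.

**Corollary 1** *Suppose that Assumption 1 holds, $\mathrm{TC}([N])/N\to\gamma^*>0$, and $\max_{|S|\ge2}\mathrm{TC}(S)/(|S|-1)\le\gamma^*+o(1)$. Fix $\eta\in(0,1)$. If $T\gamma^*\le(1-\eta)\ln N$, then $r_T^*=N^{-1}\|\mathbf R-\mathbf I_N\|_F^2-o(1)$. If $T\gamma^*\ge(1+\eta)\ln N$, then $r_T^*\to0$.*

**Proof.** See Appendix A. ∎

**Example A (Stationarity in an unknown order)** Let the units be $N$ consecutive terms of a fixed strictly stationary sequence that satisfies Assumption 1, has entropy rate $\bar h$ and is not independent. Conditioning reduces entropy, so $h(S)\ge h(\{1\})+(|S|-1)\bar h$. Also $h([N])/N\to\bar h$. Corollary 1 therefore applies with $\gamma^*=h(\{1\})-\bar h$, and partitioning into intervals verifies Assumption 2. The sharp sample size for consistent estimation is

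$$T^*=\frac{\ln N}{h(\{1\})-\bar h},$$

and group testing attains it.

For a normal AR(1) with coefficient $\phi$, $\gamma^*=-\frac12\ln(1-\phi^2)$, which gives $T^*\approx2.97\ln N$ at $\phi=0.7$. For $3\ln N\le T\le7\ln N$ the risk of $\tilde{\mathbf R}_{GT}$, tuned as in Theorem 3, tends to zero. By Theorem 4, the limiting risk of pairwise thresholding in this range is at least $2\phi^4/(1-\phi^2)\approx0.94$. It stays positive at every fixed value of $T/\ln N$.

**Example B (Non-linear dependence)** Let the panel consist of independent pairs

$$x_1=\xi+\sigma\varepsilon_1,\qquad x_2=|\xi|-E|\xi|+a\xi+\sigma\varepsilon_2,\qquad0<a\le1.$$

By Theorems 1 and 3 the critical sample size is $\ln(N)/I(x_1;x_2)$. As $a\to0$ the correlation vanishes, but the mutual information has a positive limit. A normal panel with the same $\mathbf R$ needs of order $a^{-2}\ln N$ observations. Hence non-normality can reduce the required sample by an arbitrarily large factor.

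**Example C (A dense matrix)** Let the panel be normal with $\mathbf R=\mathbf I_N+\rho\mathbf W/\sqrt{N-1}$, where $0<\rho<1$ and $\mathbf W$ is a symmetric conference matrix. That is, $\mathbf W$ has zero diagonal, other entries $\pm1$, and $\mathbf W^2=(N-1)\mathbf I_N$. Every correlation tends to zero.

Put $\gamma^*=-\frac14\ln(1-\rho^2)$. The eigenvalues of each principal submatrix of $\mathbf R-\mathbf I_N$ lie in $[-\rho,\rho]$ and sum to zero. Convexity gives $\mathrm{TC}(S)\le|S|\gamma^*$, with equality for $S=[N]$. A second-order expansion gives $\mathrm{TC}(S)\le C|S|^2/N$. Using the first bound for $|S|>\sqrt N$ and the second otherwise, Corollary 1 applies. So $r_T^*$ drops from $\rho^2$ to zero at $T=\ln(N)/\gamma^*$.

## 8 Concluding remarks

Within model (1), the correlations that an order-invariant method can estimate are determined by the dependence of whole groups of units. Multiple testing gives the right cut-off, provided that it is applied to groups with the correction in (5).

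The results are first-order asymptotic, and the tuning sequences in Theorem 3 change slowly and are not explicit. We make no claim about performance at moderate $N$. Serial dependence, heavy tails and strong factors remain to be studied.

## Appendix A Mathematical proofs

Put $L=\ln N$. The constant $C$ depends only on $\kappa$, $\sigma$ and $c_0$, unless stated otherwise. Order terms may depend on other fixed parameters, but are uniform in $\mu$. We identify a law with its density. For a partition $\mathcal P$ of $[N]$, let $\mu_{\mathcal P}$ be the product of the block marginals of $\mu$, and put

$$v(\mathcal P)=N^{-1}\sum_{i\not\sim j}\rho_{ij}^2,\qquad G_u(\mathcal P)=D(\mathcal P)-u|\mathcal P|.$$

### A.1 Lemmas on entropy and partitions

**Lemma 1** *(i) Let each of $\nu,\nu'$ be the law on $\mathbb R^n$ of a vector $\mathbf s+\sigma\boldsymbol\varepsilon$, with $\boldsymbol\varepsilon$ standard normal and independent of $\mathbf s$, and $E\|\mathbf s\|^2\le\kappa^2n$. Then*

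$$\|\nabla\ln\nu(\mathbf y)\|\le C(\|\mathbf y\|+\sqrt n),\qquad|h(\nu)-h(\nu')|\le C\sqrt n\,W_2(\nu,\nu').$$

*(ii) If $\mathcal P'$ refines $\mathcal P$, then*

$$N[v(\mathcal P')-v(\mathcal P)]\le CW_2^2(\mu_{\mathcal P},\mu_{\mathcal P'}),\qquad W_2^2(\mu_{\mathcal P},\mu_{\mathcal P'})\le C[D(\mathcal P')-D(\mathcal P)].$$

*(iii) Let $\mathbf X$ have $n$ independent columns with law $\mu$, and let $g_1,\dots,g_J$ be smooth with $\|\nabla g_l(\mathbf X)\|_F\le a(\|\mathbf X\|_F+\sqrt{Nn})$. Then*

$$E\max_l|g_l-Eg_l|\le Ca\big(\sqrt{Nn\ln(2J)}+\ln(2J)\big).$$

**Proof.** (i) This is due to Polyanskiy and Wu (2016). We have $\nabla\ln\nu(\mathbf y)=\sigma^{-2}E(\mathbf s-\mathbf y\mid\mathbf y)$. Conditioning reweights the law of $\mathbf s$ by a decreasing function of $\|\mathbf s-\mathbf y\|$, so $E(\|\mathbf s-\mathbf y\|\mid\mathbf y)\le\|\mathbf y\|+\kappa\sqrt n$. Next, $h(\nu')-h(\nu)\le E_\nu\ln\nu-E_{\nu'}\ln\nu$. Apply the gradient bound along an optimal coupling, and then exchange $\nu$ and $\nu'$.

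(ii) Let $(\mathbf x,\tilde{\mathbf x})$ be an optimal coupling. The two covariance matrices differ by $E[(\mathbf x-\tilde{\mathbf x})\mathbf x']+E[\tilde{\mathbf x}(\mathbf x-\tilde{\mathbf x})']$. Both have bounded spectral norm, so the difference has Frobenius norm at most $CW_2$. They also share a diagonal that is bounded below, and the first inequality follows.

Talagrand (1996) proves $W_2^2\le2\,\mathrm{KL}$ relative to a standard normal law. Under a Lipschitz map the constant is multiplied by the squared Lipschitz constant. The law $\mu_{\mathcal P'}$ is such an image, with squared constant $\kappa^2+\sigma^2$, and $\mathrm{KL}(\mu_{\mathcal P}\|\mu_{\mathcal P'})=D(\mathcal P')-D(\mathcal P)$.

(iii) A locally Lipschitz function $g$ of a standard normal vector satisfies $Ee^{b(g-Eg)}\le E\exp(\frac54b^2\|\nabla g\|^2)$ (Pisier (1986)). Now $\mathbf X$ is a Lipschitz image of such a vector, and Gaussian concentration gives $E\exp(b'\|\mathbf X\|_F^2)\le\exp(Cb'Nn)$ for $0\le b'\le1/C$. Hence $\ln Ee^{b(g_l-Eg_l)}\le Ca^2b^2Nn$ for $|b|\le1/(Ca)$. The expected maximum is then at most $\ln(2J)/b+Ca^2bNn$ for such $b>0$. Optimise over $b$. ∎

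Given $\mathcal P$, take independent standard normal vectors $\boldsymbol\xi$ and $\boldsymbol\xi^B$, $B\in\mathcal P$, and an independent $s$, uniform on $[0,1]$. For $i\in B$, let $z_i$ and the $i$th row of $\mathbf J$ be the value and the gradient of $\Psi_i$ at $\sqrt s\,\boldsymbol\xi+\sqrt{1-s}\,\boldsymbol\xi^B$. Put $\mathbf Q=\mathbf J\mathbf J'$. Write $\mathbf z^1$ and $\mathbf z^0$ for $\mathbf z$ at $s=1$ and $s=0$. Adding $\sigma\boldsymbol\varepsilon$ to these two vectors gives the laws $\mu$ and $\mu_{\mathcal P}$.

**Lemma 2** *If $g$ is smooth and its first two derivatives grow at most polynomially, then*

$$Eg(\mathbf z^1)-Eg(\mathbf z^0)=\tfrac12E\sum_{i\not\sim j}Q_{ij}\,\partial_{ij}g(\mathbf z).\tag{A.1}$$

*Moreover $E\,\mathrm{tr}(\mathbf Q^3)\le5\kappa^6N$.*

**Proof.** The arguments belonging to different blocks have cross-covariance $s\mathbf I$, and each has covariance $\mathbf I$. By the Gaussian interpolation formula (Slepian (1962)), the derivative of $E[g(\mathbf z)\mid s]$ involves only mixed derivatives between different blocks. The chain rule gives (A.1) for smooth $\Psi$. Only first derivatives of $\Psi$ appear, so the Lipschitz case follows by mollification and dominated convergence.

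Now condition on $(\boldsymbol\xi,s)$, and let $\mathbf J_B$ hold the rows in $B$. The matrices $\mathbf J_B'\mathbf J_B$ are independent and lie between $\mathbf 0$ and $\kappa^2\mathbf I$. The mean $\boldsymbol\Gamma$ of their sum is an average of matrices $\nabla\Psi'\nabla\Psi$, so $\|\boldsymbol\Gamma\|\le\kappa^2$ and $\mathrm{tr}\,\boldsymbol\Gamma\le\kappa^2N$. Their centred versions $\boldsymbol\Delta_B$ satisfy $\|\boldsymbol\Delta_B\|\le\kappa^2$ and $\sum_BE\,\mathrm{tr}\,\boldsymbol\Delta_B^2\le\kappa^4N$. Hence

$$E\,\mathrm{tr}\,\mathbf Q^3=\mathrm{tr}\,\boldsymbol\Gamma^3+3\sum_BE\,\mathrm{tr}(\boldsymbol\Gamma\boldsymbol\Delta_B^2)+\sum_BE\,\mathrm{tr}\,\boldsymbol\Delta_B^3\le5\kappa^6N.\qquad∎$$

**Lemma 3** *For $u>0$ let $\mathcal A_u$ be a minimiser of $G_u$ with the largest number of blocks.*

*(i) Units $i\ne j$ share a block of $\mathcal A_u$ if and only if $\gamma_{ij}>u$. Also $D(\mathcal A_u)\le u|\mathcal A_u|$ and $V(u)=v(\mathcal A_u)\le CD(\mathcal A_u)/N\le Cu$.*

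*(ii) If $G_u(\mathcal P)\le\min G_u+\beta N$ and $0<\eta<1$, then*

$$V((1-\eta)u)-C\beta/\eta\le v(\mathcal P)\le V((1+\eta)u)+C\beta/\eta.$$

**Proof.** If $S$ is covered by disjoint sets $B_1,\dots,B_n$, each of which meets $S$, then data processing gives

$$\sum_lh(B_l)-h\Big(\bigcup_lB_l\Big)\ge D_S(\{B_l\cap S\})\ge(n-1)\mathcal I(S).\tag{A.2}$$

(i) Each non-singleton block of $\mathcal A_u$ has $\mathcal I>u$, since otherwise it could be split without raising $G_u$. If $\mathcal I(S)>u$ and $S$ met several blocks, merging them would lower $G_u$ by (A.2). The remaining claims follow by comparison with the one-block partition and Lemma 1(ii).

(ii) Form $\mathcal P^+$ from $\mathcal P$ by taking the blocks of $\mathcal A_{(1+\eta)u}$ in turn, and merging all current blocks that meet the one taken. Put $\Delta=D(\mathcal P)-D(\mathcal P^+)$ and $n=|\mathcal P|-|\mathcal P^+|$. By (A.2) and the hypothesis, $(1+\eta)un\le\Delta\le un+\beta N$. So $\Delta\le2\beta N/\eta$. Since $v(\mathcal P^+)\le V((1+\eta)u)$, Lemma 1(ii) gives the upper bound.

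Next let $\mathcal P^-$ be the common refinement of $\mathcal P$ and $\mathcal A_{(1-\eta)u}$. Put $\Delta=D(\mathcal P^-)-D(\mathcal P)$ and $n=|\mathcal P^-|-|\mathcal P|$. Merging $l$ blocks of $\mathcal A_{(1-\eta)u}$ lowers $D$ by at most $(1-\eta)u(l-1)$. Applying the first inequality of (A.2) to each $S\in\mathcal P$ therefore gives $\Delta\le(1-\eta)un$. The hypothesis gives $\Delta\ge un-\beta N$, so $\Delta\le\beta N/\eta$. Since $v(\mathcal P^-)\ge V((1-\eta)u)$, the lower bound follows. ∎

### A.2 Lemmas on the relabelled panel

Let $\pi$ be a uniform random permutation, independent of the data, and define $\mathbf y_t=\pi\mathbf x_t$ by $y_{\pi(i),t}=x_{it}$. We let $\pi$ act on matrices, graphs and laws in the same way. Write $\mathbf Y^t=(\mathbf y_1,\dots,\mathbf y_t)$.

An order-invariant estimator has the same risk under every relabelling, and the posterior mean $\mathbf M_t=E(\pi\mathbf R\mid\mathbf Y^t)$ is order-invariant. Hence

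$$r_t^*=N^{-1}E\|\mathbf M_t-\pi\mathbf R\|_F^2,$$

which is non-increasing in $t$. Put $F(t)=I(\pi;\mathbf Y^t)\le NL$, and let $\nu_t$ be the conditional law of $\mathbf y_{t+1}$ given $\mathbf Y^t$. Then

$$f_t:=F(t+1)-F(t)=E\,\mathrm{KL}(\pi\mu\|\nu_t)=h(\mathbf y_{t+1}\mid\mathbf Y^t)-h(\mu).$$

By exchangeability $f_t$ is non-increasing, so $f_t\le NL/t$. The increments remain non-increasing after conditioning on any function of $\pi$. Throughout this subsection $c_0L/2\le t\le2L/c_0$.

**Lemma 4** *Uniformly over partitions $\mathcal Q$,* $\;F(t)\le(N-|\mathcal Q|)L+tD(\mathcal Q)+o(NL)$.

**Proof.** Fix $K$ and $\epsilon>0$. For $|B|\le K$ the laws of $\Psi_B(\boldsymbol\xi)$ have bounded fourth moments, so they form a totally bounded family in $W_2$. After noise is added, the divergence between two such laws is at most $W_2^2/(2\sigma^2)$, by convexity. We can therefore replace the law of each block of $\mathcal Q$ of size at most $K$ by one of $J=J(K,\epsilon)$ representatives, at divergence at most $\epsilon$. The resulting product law $\mu^\circ$ has $\mathrm{KL}(\mu\|\mu^\circ)\le D(\mathcal Q)+\epsilon N$, and

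$$F(t)\le\mathrm H(\pi\mu^\circ)+I(\pi;\mathbf Y^t\mid\pi\mu^\circ)\le\mathrm H(\pi\mu^\circ)+t\,\mathrm{KL}(\mu\|\mu^\circ).$$

Suppose that $n_l$ blocks use representative $l$, so that $n=\sum_ln_l\ge|\mathcal Q|-N/K$. Then $\pi\mu^\circ$ takes at most $N!/\prod_ln_l!\le N!J^n/n!$ values. Since $\ln n!\ge nL-N$, we get $\mathrm H(\pi\mu^\circ)\le(N-|\mathcal Q|)L+NL/K+O(N)$. Let $N\to\infty$, and then $K\to\infty$ and $\epsilon\to0$. ∎

We now choose a partition that captures everything which can be located from $\mathbf Y=\mathbf Y^t$. For a graph $A$ on $[N]$, let $c(A)$ be its number of components, $d(A)$ its maximum degree, and $e(A)=\mathrm H(\pi A\mid\mathbf Y)$. Fix an integer $\Lambda$, and let the non-random graph $A$ minimise

$$c(A)L+\Lambda e(A)+d(A)N\sqrt L.\tag{A.3}$$

Comparison with the empty graph gives

$$e(A)\le NL/\Lambda,\qquad d(A)\le\sqrt L.\tag{A.4}$$

Given $\pi A$, the restriction of $\pi$ to any $n$ components has at most $N^nL^{N/2}$ possible values: choose the image of one root in each and follow a spanning tree. In particular,

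$$\mathrm H(\pi A)\ge(N-c(A))L-o(NL).\tag{A.5}$$

Call a unit *small* if its component has at most $\Lambda$ members, and *large* otherwise. Let $\mathcal P$ consist of the components of the small units, together with one block holding all large units. Then $c(A)\le|\mathcal P|+N/\Lambda$.

**Lemma 5** *Fix $m$. Let $\mathbf Q$ be a non-random symmetric matrix with $\|\mathbf Q\|\le m$. Let $Z$ be a random element with $I(\pi;Z\mid\mathbf Y)\le mN$. Let $\mathbf M$ be a symmetric matrix determined by $(\mathbf Y,Z)$, with $E\|\mathbf M\|_F^2\le mN$. Then, uniformly over these choices, the partition $\mathcal P$ satisfies*

$$E\sum_{i\not\sim j}Q_{ij}M_{\pi(i)\pi(j)}\le o(N).$$

**Proof.** *Step 1: a graph that is cheap to locate merges few components.* For a graph $A'$, let $n(A')$ be the number of small units joined by a path in $A'$ to a different component of $A$. Then $c(A)-c(A\cup A')\ge n(A')/(2\Lambda)$. Both $e$ and $d$ are subadditive under unions, so minimality in (A.3) gives

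$$n(A')\le2\Lambda^2e(A')/L+2\Lambda d(A')N/\sqrt L.\tag{A.6}$$

Now let $A'$ be random, with values in a fixed family of $e^{O(N)}$ graphs of bounded degree. By $e(A')$ we mean the deterministic function $e$ evaluated at $A'$. For a fixed graph $a$, minus the log posterior probability of the realised value of $\pi a$ equals

$$g_a(\mathbf X)=\ln\sum_\omega\prod_{l\le t}\mu(\omega\mathbf x_l)-\ln\sum_{\omega:\,\omega a=a}\prod_{l\le t}\mu(\omega\mathbf x_l),$$

where $\omega$ ranges over permutations. Its mean is $e(a)$. By Lemma 1(i) its gradient has norm at most $C(\|\mathbf X\|_F+\sqrt{Nt})$. Lemma 1(iii) then gives $E\max_a|g_a-e(a)|=O(N\sqrt L)$ over the family.

Since $\Pr(A'=a,\pi A'=w\mid\mathbf Y)\le\Pr(\pi a=w\mid\mathbf Y)$, we also have

$$Eg_{A'}\le\mathrm H(A',\pi A'\mid\mathbf Y)\le\mathrm H(A',\pi A'\mid\mathbf Y,Z)+I(\pi;Z\mid\mathbf Y)+\mathrm H(A').$$

The last two terms are $O(N)$. With (A.6) this yields

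$$En(A')\le2\Lambda^2\,\mathrm H(A',\pi A'\mid\mathbf Y,Z)/L+o(N).\tag{A.7}$$

*Step 2: classification of the rows.* For small $i$ and $j\not\sim i$, put $Q^*_{ij}=Q_{ij}$ if $j$ is small and $Q^*_{ij}=2Q_{ij}$ if $j$ is large. Set all other entries to zero. Deleting the diagonal blocks of a matrix at most doubles its norm, so $\|\mathbf Q^*\|\le4m$. By symmetry, the sum in the lemma is $\sum_{i,j}a_{ij}$, where $a_{ij}=Q^*_{ij}M_{\pi(i)\pi(j)}$.

Fix $\epsilon,\alpha\in(0,1)$ and put $\zeta=\alpha^2\epsilon^3/(16m)$. Call $i$ regular if row $\pi(i)$ of $\mathbf M$ has norm at most $1/\epsilon$. In that case $\sum_j|a_{ij}|\le4m/\epsilon$. Let $U_1$ contain the regular $i$ with $\max_j|a_{ij}|>\zeta$. Let $U_2$ contain the other regular $i$ with $\sum_ja_{ij}>\epsilon$. Both sets consist of small units, and

$$\sum_{i,j}a_{ij}\le4m\epsilon\|\mathbf M\|_F^2+\epsilon N+\frac{4m}{\epsilon}\big(|U_1|+|U_2|\big).\tag{A.8}$$

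*Step 3: rows with a large term.* Let $A_1$ join $i\ne j$ when $|Q_{ij}|>\zeta\epsilon/2$ and $|M_{\pi(i)\pi(j)}|>\zeta/(2m)$. Then $|U_1|\le n(A_1)$. The first condition makes $A_1$ a subgraph of a fixed graph of bounded degree. The second makes $\pi A_1$ a subset of a set of pairs that is determined by $(\mathbf Y,Z)$ and has expected size $O(N)$. So the entropy in (A.7) is $O(N)$, and $E|U_1|=o(N)$.

*Step 4: rows with many small terms.* Let $A_2$ be the path through $U_2$ in increasing order. There are at most $2^N$ such paths, and $|U_2|\le n(A_2)+\Lambda$.

Holding everything else fixed, include each unit in a set $S$ independently with probability $\alpha$. For $i\in U_2$, the sum $\sum_{j\in S}a_{ij}$ has mean above $\alpha\epsilon$ and variance at most $4m\alpha\zeta/\epsilon$. By Chebyshev's inequality it fails to exceed $\alpha\epsilon/2$ with probability at most $\alpha$. Hence there is a choice of $S$ whose set of failures $S'\subseteq U_2$ satisfies $|S|+|S'|\le2\alpha N$.

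Specify $U_2$, $S$, $S'$ and the values of $\pi$ on $S\cup S'$, at an entropy cost of $2\alpha NL+O(N)$. Together with $(\mathbf Y,Z)$ these determine the matrix

$$B_{il}=\sum_{j\in S}Q^*_{ij}M_{l\pi(j)},\qquad\|\mathbf B\|_F\le4m\|\mathbf M\|_F.$$

The expected number of its entries above $\alpha\epsilon/2$ is $O(N)$, and these include $(i,\pi(i))$ for all $i\in U_2\setminus S'$. One further bit for each such entry determines $\pi$ on $U_2$. So the entropy in (A.7) is at most $2\alpha NL+O(N)$, and $E|U_2|\le4\Lambda^2\alpha N+o(N)$.

Take expectations in (A.8). Let $N\to\infty$, then $\alpha\to0$, and then $\epsilon\to0$. ∎

**Lemma 6** *For the same partition, $r_t^*\ge v(\mathcal P)-o(1)$ and $f_t\ge D(\mathcal P)-o(N)$.*

**Proof.** Keeping only the pairs in different blocks,

$$Nr_t^*\ge Nv(\mathcal P)-2E\sum_{i\not\sim j}\rho_{ij}(\mathbf M_t)_{\pi(i)\pi(j)}.$$

The first claim follows from Lemma 5 with $\mathbf Q=\mathbf R$, $\mathbf M=\mathbf M_t$ and constant $Z$.

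For the second, put $\varphi=\ln\nu_t$. Since $E_{\pi\mu_{\mathcal P}}\varphi\le-h(\mu_{\mathcal P})$,

$$\mathrm{KL}(\pi\mu\|\nu_t)\ge D(\mathcal P)-\big(E_{\pi\mu}\varphi-E_{\pi\mu_{\mathcal P}}\varphi\big).\tag{A.9}$$

Let $\tau=\sigma/\sqrt2$ and $\varphi_1(\mathbf y)=E_{\boldsymbol\varepsilon}\varphi(\mathbf y+\tau\boldsymbol\varepsilon)$. Then $\nabla^2\varphi_1(\mathbf y)=\tau^{-1}E_{\boldsymbol\varepsilon}[\nabla\varphi(\mathbf y+\tau\boldsymbol\varepsilon)\boldsymbol\varepsilon']$. Lemma 1(i) applies to the mixture $\nu_t$, so Bessel's inequality gives

$$\|\nabla^2\varphi_1(\mathbf y)\|_F^2\le C(\|\mathbf y\|^2+N).$$

Draw $(\mathbf z,\mathbf Q)$ as in Lemma 2, independently of $(\pi,\mathbf Y)$. With a fresh $\boldsymbol\varepsilon$, put $Z=\pi\mathbf z+\tau\boldsymbol\varepsilon$ and $\mathbf M=\nabla^2\varphi_1(Z)$. By (A.1), the mean of the bracket in (A.9) is

$$\tfrac12E\sum_{i\not\sim j}Q_{ij}M_{\pi(i)\pi(j)}.$$

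Here $E\|\mathbf z\|^2\le\kappa^2N$ and $E\|\mathbf M\|_F^2\le CN$.

Fix $m\ge1$ and set to zero the eigenvalues of $\mathbf Q$ that exceed $m$. The part removed has squared Frobenius norm at most $\mathrm{tr}(\mathbf Q^3)/m$, so the expectation changes by at most $CN/\sqrt m$. After this truncation, the event $\|\mathbf z\|^2>m^4N$ contributes at most $CN/m$, by the Cauchy–Schwarz and Markov inequalities.

Off that event, condition on $(\mathbf z,\mathbf Q)$. Then $I(\pi;Z\mid\mathbf Y)\le\|\mathbf z\|^2/(2\tau^2)$, so Lemma 5 applies with constant $Cm^4$ and bounds the contribution by $o(N)$. Let $N\to\infty$ and then $m\to\infty$. ∎

### A.3 Proofs of Theorem 1 and Corollary 1

**Proof of Theorem 1.** Suppose first that the panel is short. In this proof $C$ may also depend on $\eta$. Fix $0<\theta<\eta/20$, and put $k=\lfloor\theta T\rfloor$ and $\Lambda=\lceil\theta^{-4}\rceil$.

On $[T/2,2T]$ the sequence $f_t$ is non-increasing and lies in $[0,CN]$. So every subinterval of length $\eta T/4$ contains integers $t$ and $t+k$ with $f_t-f_{t+k}\le C\theta N$. Take such a $t$, and the corresponding $A$ and $\mathcal P$.

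*Step 1: $\mathcal P$ is nearly optimal.* Write $F(n)=I(\pi A;\mathbf Y^n)+F_A(n)$, where $F_A(n)=I(\pi;\mathbf Y^n\mid\pi A)$. Since $F_A$ is concave and $F_A(0)=0$,

$$F_A(t)\ge\frac tk\big[F_A(t+k)-F_A(t)\big]\ge tf_{t+k}-\frac tke(A).$$

Therefore $F(t)\ge\mathrm H(\pi A)+tf_{t+k}-(1+t/k)e(A)$. By (A.4), (A.5) and Lemma 6,

$$F(t)\ge(N-|\mathcal P|)L+tD(\mathcal P)-C\theta NL-o(NL).$$

Comparing with Lemma 4 and dividing by $t$ gives $G_{L/t}(\mathcal P)\le\min G_{L/t}+C\theta N$ for large $N$. By Lemma 3(ii),

$$V\big((1-\eta/2)L/t\big)-C\theta\le v(\mathcal P)\le V\big((1+\eta/2)L/t\big)+C\theta.\tag{A.10}$$

*Step 2: the lower bound.* Use the subinterval $[T,(1+\eta/4)T]$. By Lemma 6 and (A.10),

$$r_T^*\ge r_t^*\ge V((1-\eta)\lambda)-C\theta-o(1).$$

*Step 3: the upper bound.* Use the subinterval $[(1-\eta/4)T,T]$. Form $\mathbf R^\circ$ from $\mathbf R$ by deleting the entries between blocks of $\mathcal P$, and rounding the entries in the blocks of small units to multiples of $\theta/\Lambda$. Then $\|\mathbf R^\circ\|\le C$ and $\|\mathbf R^\circ-\mathbf R\|_F^2\le Nv(\mathcal P)+\theta N$.

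Given $\pi A$, the matrix $\pi\mathbf R^\circ$ is determined by $O(N)$ rounded entries and the restriction of $\pi$ to at most $N/\Lambda$ components. With (A.4) this gives

$$\mathrm H(\pi\mathbf R^\circ\mid\mathbf Y^t)\le2\theta^4NL+o(NL).$$

Let $\mathcal C$ consist of $\mathbf I_N$ and the values of $\pi\mathbf R^\circ$ with posterior probability at least $e^{-\theta^3NL}$. Then $|\mathcal C|\le1+e^{\theta^3NL}$. By Markov's inequality, $\pi\mathbf R^\circ\in\mathcal C$ with probability at least $1-3\theta$ for large $N$.

Estimate each variance from $\mathbf Y^t$, truncating to $[\sigma^2,\sigma^2+\kappa^2]$. Use these estimates to standardise the next $k$ observations, and let $\mathbf S$ be their second moment matrix. Its mean $\bar{\mathbf S}$ given $(\pi,\mathbf Y^t)$ satisfies $E\|\bar{\mathbf S}-\pi\mathbf R\|_F^2\le CN/t$. Let $\hat{\mathbf B}$ minimise $\|\mathbf B-\mathbf S\|_F$ over $\mathcal C$. Then

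$$\|\hat{\mathbf B}-\pi\mathbf R\|_F^2\le\min_{\mathbf B\in\mathcal C}\|\mathbf B-\pi\mathbf R\|_F^2+4\max_{\mathbf B\in\mathcal C}\big|\mathrm{tr}[\mathbf B(\mathbf S-\pi\mathbf R)]\big|.$$

Apply Lemma 1(iii) conditionally on $(\pi,\mathbf Y^t)$, with $n=k$ and $a=C/k$. The expected maximum is at most

$$\frac Ck\Big(\sqrt{Nk\,\theta^3NL}+\theta^3NL\Big)+o(N)\le C\theta N.$$

Hence $r_T^*\le r_{t+k}^*\le v(\mathcal P)+C\theta\le V((1+\eta)\lambda)+C\theta$ for large $N$. Letting $\theta\to0$ proves (3) for short panels.

*Step 4: other values of $T$.* By passing to subsequences it remains to treat $\lambda\to0$ and $\lambda\to\infty$. If $\lambda\to0$, then $V((1-\eta)\lambda)\to0$ by Lemma 3(i). Also $r_T^*\le r^*_{\lceil L/u\rceil}\le Cu+o(1)$ for every fixed $u>0$, so $r_T^*\to0$.

For $\lambda\to\infty$, note that each unit has variance at most $\sigma^2+\kappa^2$, while $h(S)$ is at least the entropy of the noise in $S$. The partition into singletons then gives $\gamma_{ij}\le\ln(1+\kappa^2/\sigma^2)$. So both values of $V$ in (3) eventually equal $N^{-1}\|\mathbf R-\mathbf I_N\|_F^2$. The estimator $\mathbf I_N$ gives the upper bound. The lower bound follows from $r_T^*\ge r^*_{\lceil L/u\rceil}$ with $u$ large and fixed. ∎

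**Proof of Corollary 1.** The partition into singletons shows that $\gamma_{ij}\le\gamma^*+o(1)$ uniformly, and the first claim follows from Theorem 1. For the second,

$$D(\mathcal A_u)=\mathrm{TC}([N])-\sum_{B\in\mathcal A_u}\mathrm{TC}(B)\ge\gamma^*|\mathcal A_u|-o(N).$$

Take $u=(1+\eta/2)\lambda$, which stays below $\gamma^*$ by a fixed margin. Since $D(\mathcal A_u)\le u|\mathcal A_u|$, we get $|\mathcal A_u|=o(N)$ and $D(\mathcal A_u)=o(N)$. Thus $V(u)\to0$ by Lemma 3(i), and Theorem 1 applies. ∎

### A.4 Proofs of theorems for the testing estimators

**Proof of Theorem 2.** *Missed pairs.* Let $D_S^q$ be the population version of $\hat D_S$. We claim that $\sup(D_S-D_S^q)\to0$ as $q\to\infty$, where the supremum is over $\mu$, $|S|\le K$ and partitions of $S$.

If not, take a sequence of counterexamples with $q\to\infty$. Pass to a subsequence on which $|S|$ and the partition are fixed and the law of $\Psi_S(\boldsymbol\xi)$ converges in $W_2$. By Lemma 1(i), $D_S$ converges to its value at the limit law. With each interval represented by a finite endpoint, the discretised laws converge weakly to the same limit. Joint lower semicontinuity of $\mathrm{KL}$ gives $\liminf D_S^q\ge\lim D_S$, a contradiction.

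Choose $q_0$ so that the supremum is at most $\eta c_0/2\le\eta\lambda/2$. On a fixed finite table, $\hat D_S-D_S^q\to0$ in probability, uniformly. So a pair with $\gamma_{ij}^K>(\delta+\eta)\lambda$ is dropped with probability $o(1)$, uniformly. Since $\|\mathbf R\|_F^2\le CN$, dropped pairs contribute at most $V_K((\delta+\eta)\lambda)+o(1)$ to the risk.

*Retained pairs.* Let $w_{ij}=E|Q_{ij}|$, with $\mathbf Q$ as in Lemma 2 for any partition that separates $i$ and $j$. Equivalently, $w_{ij}$ is the mean absolute inner product of $\nabla\Psi_i$ and $\nabla\Psi_j$, evaluated at two standard normal vectors with correlation $s$. Hence $\sum_{j\ne i}w_{ij}^2\le\kappa^4$. For fixed $\epsilon>0$, the graph joining the pairs with $w_{ij}>\epsilon$ therefore has bounded degree. There are $O(N^c)$ groups of size at most $K$ that induce $c$ components in this graph.

Groups with $c=1$ contain $O(N)$ pairs in total. Since $E(\hat\rho_{ij}-\rho_{ij})^2\to0$ uniformly, these pairs contribute $o(1)$.

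Suppose that $c\ge2$, and let $\mathcal P$ be the partition of $S$ into components. Let $p$ be the cell probabilities for $S$, and $p^0$ those under independence of the components. Apply (A.1) to the units in $S$, with $g(\mathbf z)=\Pr(\mathbf z+\sigma\boldsymbol\varepsilon\in\text{cell})$. This gives $|p-p^0|\le K^2\epsilon/\sigma^2$ in every cell. Because of the noise, $p^0$ is bounded below by a positive constant depending only on $K,q,\kappa,\sigma$. So for small enough $\epsilon$, the likelihood ratio of $T$ draws from $p$ relative to $p^0$ is at most $N^{(\delta-1)/2}$.

Now $\hat D_S(\mathcal P)\le\mathrm{KL}(\hat p\|p^0)$, where $\hat p$ is the empirical table. For a table with $n$ cells, this divergence exceeds $b$ with probability at most $(T+1)^ne^{-Tb}$ under $p^0$ (Cover and Thomas (2006), Theorem 11.2.1). The expected number of significant groups with $c\ge2$ is thus at most

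$$\sum_{c=2}^KO(N^c)\,N^{(\delta-1)/2-\delta(c-1)+o(1)}=o(N).$$

Each adds at most $4K^2$ to the squared error, which completes the proof. ∎

**Proof of Theorem 3.** Take $\mathcal Q$ and $K$ from Assumption 2 for a given $\epsilon$. Among the refinements of $\mathcal Q$, let $\mathcal P$ be a minimiser of $G_u$ with the most blocks. As in Lemma 3(i), its non-singleton blocks have $\mathcal I>u$, so $V_K(u)\le v(\mathcal P)$.

Let $\mathcal A'$ be the common refinement of $\mathcal A_u$ and $\mathcal Q$. Using an independent copy of an optimal coupling of $\mu$ and $\mu_{\mathcal Q}$ for each block of $\mathcal A_u$, and then Lemma 1(ii), we get

$$W_2(\mu_{\mathcal A_u},\mu_{\mathcal A'})\le W_2(\mu,\mu_{\mathcal Q})\le C\sqrt{\epsilon N}.$$

By Lemma 1(i), $G_u(\mathcal P)\le G_u(\mathcal A')\le G_u(\mathcal A_u)+C\sqrt\epsilon N$. Lemma 3(ii) gives

$$V_K(u)\le V((1+\eta/3)u)+C\sqrt\epsilon/\eta.\tag{A.11}$$

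For each integer $n\ge2$, apply Theorem 2 with $K=\kappa=n$, $\delta=1+1/n$, and $\eta=\sigma=c_0=1/n$. This provides a value of $q$ and an $N_n$ beyond which the remainder is at most $1/n$. Take $N_n$ increasing, and use the $n$th set of parameters for $N_n\le N<N_{n+1}$. Any given sequence of panels belongs to the $n$th class for all large $n$, because surplus noise can be absorbed into $\Psi$.

Since $V_K(u)$ decreases in $K$ and increases in $u$, it follows that $r(\tilde{\mathbf R}_{GT})\le V_K((1+\eta/3)\lambda)+o(1)$ for every fixed $K$ and $\eta$. Apply (A.11), note that $(1+\eta/3)^2\le1+\eta$, and let $\epsilon\to0$. The last claim follows from this bound and the lower bound in Theorem 1, each used with $\eta/4$. ∎

**Proof of Theorem 4.** Define $b_0>0$ by $-\frac12\ln(1-b_0^2)=(1-\eta/2)\lambda$. If $b\ge b_0$, each pair counted in $V_2((1-\eta)\lambda)$ has $|\rho_{ij}|$ below $b_0$ by a fixed margin. It is dropped with probability tending to one uniformly, which gives the bound.

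Suppose that $b<b_0$. All but $O(N)$ pairs have $|\rho_{ij}|\le b_0/2$. Given the series for unit $i$, the ratio $\hat\rho_{ij}^2/(1-\hat\rho_{ij}^2)$ is a non-central $\chi^2_1$ variable divided by an independent $\chi^2_{T-2}$ variable. So $\Pr(|\hat\rho_{ij}|>b_0)$ is smallest when $\rho_{ij}=0$. The null density is proportional to $(1-x^2)^{(T-4)/2}$, which makes this probability at least $N^{-1+\eta/2-o(1)}$. Each such exceedance costs at least $b_0^2/4$. The risk is therefore at least $N^{\eta/2-o(1)}$, whereas $V_2$ is bounded. ∎

## References

Arora, S., Karger, D. and Karpinski, M. (1999). Polynomial time approximation schemes for dense instances of NP-hard problems. Journal of Computer and System Sciences, 58, 193-210.

Bailey, N., Pesaran, M. H. and Smith, L. V. (2014). A multiple testing approach to the regularisation of large sample correlation matrices. Working paper. Revised version in Journal of Econometrics, 208 (2019), 507-534.

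Bickel, P. J. and Levina, E. (2008). Covariance regularization by thresholding. Annals of Statistics, 36, 2577-2604.

Cai, T. T. and Liu, W. (2011). Adaptive thresholding for sparse covariance matrix estimation. Journal of the American Statistical Association, 106, 672-684.

Cai, T. T. and Zhou, H. H. (2012). Optimal rates of convergence for sparse covariance matrix estimation. Annals of Statistics, 40, 2389-2420.

Chan, C., Al-Bashabsheh, A., Zhou, Q., Kaced, T. and Liu, T. (2016). Info-clustering: A mathematical theory for data clustering. arXiv:1605.01233.

Cover, T. M. and Thomas, J. A. (2006). Elements of information theory. Wiley, 2nd edition.

Csiszár, I. and Narayan, P. (2004). Secrecy capacities for multiple terminals. IEEE Transactions on Information Theory, 50, 3047-3061.

Dai, O. E., Cullina, D. and Kiyavash, N. (2019). Database alignment with Gaussian features. Proceedings of AISTATS.

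Ding, J., Wu, Y., Xu, J. and Yang, D. (2019). Consistent recovery threshold of hidden nearest neighbor graphs. arXiv:1911.08004.

El Karoui, N. (2008). Operator norm consistent estimation of large-dimensional sparse covariance matrices. Annals of Statistics, 36, 2717-2756.

El Karoui, N. (2009). Concentration of measure and spectra of random matrices: Applications to correlation matrices, elliptical distributions and beyond. Annals of Applied Probability, 19, 2362-2405.

Frieze, A. and Kannan, R. (1999). Quick approximation to matrices and applications. Combinatorica, 19, 175-220.

Greenshtein, E. and Ritov, Y. (2009). Asymptotic efficiency of simple decisions for the compound decision problem. IMS Lecture Notes–Monograph Series, 57, 266-275.

Guillot, D. and Rajaratnam, B. (2012). Retaining positive definiteness in thresholded matrices. Linear Algebra and its Applications, 436, 4143-4160.

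Han, Y., Rigollet, P. and Stepaniants, G. (2023). Covariance alignment: From maximum likelihood estimation to Gromov–Wasserstein. arXiv:2311.13595.

Hoeffding, W. (1965). Asymptotically optimal tests for multinomial distributions. Annals of Mathematical Statistics, 36, 369-401.

Hou, Z. and Liu, J. (2026). Recovery thresholds for hidden weighted sparse graphs. arXiv:2606.14335.

Ledoit, O. and Péché, S. (2011). Eigenvectors of some large sample covariance matrix ensembles. Probability Theory and Related Fields, 151, 233-264.

Ledoit, O. and Wolf, M. (2012). Nonlinear shrinkage estimation of large-dimensional covariance matrices. Annals of Statistics, 40, 1024-1060.

Lee, D. Z., Pernice, F., Rajaraman, A. and Zadik, I. (2025). The fundamental limits of recovering planted subgraphs. arXiv:2503.15723.

Narayanan, H. (1991). The principal lattice of partitions of a submodular function. Linear Algebra and its Applications, 144, 179-216.

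Pisier, G. (1986). Probabilistic methods in the geometry of Banach spaces. Lecture Notes in Mathematics, 1206, 167-241.

Polyanskiy, Y. and Wu, Y. (2016). Wasserstein continuity of entropy and outer bounds for interference channels. IEEE Transactions on Information Theory, 62, 3992-4002.

Shirani, F., Garg, S. and Erkip, E. (2019). A concentration of measure approach to database de-anonymization. IEEE International Symposium on Information Theory.

Slepian, D. (1962). The one-sided barrier problem for Gaussian noise. Bell System Technical Journal, 41, 463-501.

Talagrand, M. (1996). Transportation cost for Gaussian and other product measures. Geometric and Functional Analysis, 6, 587-600.
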